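# The Price of Using One Hermite Dimension for a Density and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—A density $f$ on $\mathbb R$ and its first $d$ derivatives, all assumed square integrable, can be estimated from $n$ i.i.d. observations by projection on the first $m$ Hermite functions. Comte, Duval and Sacko observed that, on Sobolev–Hermite balls, the rate-optimal $m$ is the same for all orders. We determine how far this extends to an individual density, each order being compared with its own best dimension. For compactly supported densities, the smallest asymptotic risk ratio that a common data-driven dimension can guarantee is exactly $(1+\sqrt{2d+1})/2$. If only a moment of order $\gamma\geqslant0$ is assumed, the best possible guarantee is $o(n^{d/(d+1+\gamma)})$. One procedure, which uses a randomized penalty constant, attains both bounds without knowing the support or $\gamma$. We also show that the dimension selected for $f$ with a fixed penalty constant, slightly enlarged, gives a consistent estimator of $f^{(d)}$ for all such densities with a moment of order $\gamma$ if and only if $\gamma\geqslant d+1/2$.

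**Keywords:** density derivatives, Hermite basis, lower bound, model selection, oracle inequality

## 1. INTRODUCTION

### 1.1. Motivations and Content

Consider a sample $X_1,\dots,X_n$ drawn independently from a density $f$. One often needs $f$ together with several derivatives, for example to locate and classify its modes. There are two reasons for using a single smoothing parameter.

(1) Model selection then has to be carried out only once, for the density itself.

(2) If the estimates of $f',\dots,f^{(d)}$ are to be the derivatives of the estimate of $f$, they necessarily share its parameter.

Minimax theory supports this practice. Efromovich [6] showed that the derivatives of one blockwise shrinkage estimator are all sharp minimax on Sobolev classes. Lepski [9] obtained adaptive rates for derivatives on Nikol'ski classes with a kernel bandwidth selected for the density. Comte, Duval and Sacko [3] studied projection estimators in the Hermite and Laguerre bases. They proved an oracle inequality for each order separately. They also pointed out, referring to [9], that their rate-optimal dimension $n^{2/(2s+1)}$ on a ball of regularity $s$ is the same for all orders (see Section 2.3.3 and Table 1 in [3]).

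A related question in inverse problems is whether a parameter tuned for a weak norm is suitable for a stronger one. Wahba and Wang [17] compared the orders of the optimal parameters. Chernousova and Golubev [2] and Li and Werner [11] proved that minimizing the estimated prediction risk gives minimax rates in the strong norm. Blanchard, Hoffmann and Reiß [1] transferred oracle bounds for early stopping from the weak to the strong norm. These works concern rates or particular selection rules. We know of no earlier determination of the smallest loss achievable by an arbitrary common choice of parameter.

We solve this problem for the Hermite estimators of [3], assuming $f,f',\dots,f^{(d)}\in\mathbb L^2(\mathbb R)$. The *price* of a data-driven dimension is the largest, over the orders $k\leqslant d$, of the ratio between its risk and the oracle risk for that order. All results are asymptotic, with $f$ fixed.

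(1) For compactly supported densities, the optimal price is $(1+\sqrt{2d+1})/2$. It is attained by the density criterion of [3] with a uniformly distributed penalty constant, followed by a small enlargement of the dimension. With a fixed constant, the best price is $\sqrt{2d+1}$.

(2) Under a moment condition of order $\gamma$, the optimal guarantee is $o(n^{d/(d+1+\gamma)})$. Thus no single moment condition allows oracle inequalities such as those of [3] to hold with a common dimension.

(3) With a fixed penalty constant, the moment of order $d+1/2$ is the exact threshold for guaranteed consistency at order $d$.

The two regimes have a geometric explanation. Projection on $m$ Hermite functions truncates both frequency and position at about $\sqrt{2m}$. Differentiation amplifies what is lost by the first truncation, but it can attenuate what is lost by the second.

Section 2 contains the main statements. Section 3 treats differentiated estimators and consistency, and Section 4 gives two explicit examples. The proofs are in Section 5 and Appendix A, and Appendix B states the published inequalities that we use.

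### 1.2. Notations and Definition of the Basis

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$ and $g^*$ for the unitary Fourier transform of $g$. The orthonormal Hermite functions are given by

$$\sum_{j\geqslant0}h_j(y)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}\exp\Big(-\frac{y^2}2+\sqrt2\,yz-\frac{z^2}2\Big).\tag{1}$$

Put $\omega_j=\sqrt{2j}$, and $h_j=0$ for $j<0$. Then $h_j'=(\omega_jh_{j-1}-\omega_{j+1}h_{j+1})/2$, and by iteration

$$h_j^{(k)}=\sum_{|l|\leqslant k}b^{(k)}_{l,j}h_{j+l},\qquad |b^{(k)}_{l,j}|\leqslant C_k(j+1)^{k/2}.\tag{2}$$

Let $a_j(g)=\int gh_j$, and let $g_m$ be the projection of $g$ on $S_m=\operatorname{Span}(h_0,\dots,h_{m-1})$. The integer $d\geqslant1$ is fixed, and we set

$$D=2d+1.$$

## 2. ESTIMATION WITH A COMMON DIMENSION

### 2.1. Assumptions and Projection Estimators

Let $\mathcal F_d$ be the set of densities $f$ on $\mathbb R$ such that $f$ and its weak derivatives up to order $d$ belong to $\mathbb L^2(\mathbb R)$. Such densities are bounded. For $0\leqslant k\leqslant d$, the estimator of $f^{(k)}$ in [3] is

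$$\widehat f_{m,(k)}=\sum_{j<m}\widehat a_j^{(k)}h_j,\qquad \widehat a_j^{(k)}=\frac{(-1)^k}n\sum_{i=1}^nh_j^{(k)}(X_i).$$

Its coefficients are unbiased for $a_j(f^{(k)})$.

A *selector* is a positive integer $M_n$ determined by the sample and, possibly, by an independent random variable. Its price is

$$\rho_n(M_n,f)=\max_{0\leqslant k\leqslant d}\frac{\mathbb E\|\widehat f_{M_n,(k)}-f^{(k)}\|^2}{R^*_{n,k}},\qquad R^*_{n,k}=\min_{m\geqslant1}\mathbb E\|\widehat f_{m,(k)}-f^{(k)}\|^2.\tag{3}$$

By Lemma 5.1 below, the minimum is positive and is attained at some $m_k^*$.

### 2.2. Exact Price of the Density Criterion

For $\lambda>0$, let $\widehat m(\lambda)$ be the smallest minimizer over $1\leqslant m\leqslant n^2$ of

$$\operatorname{crit}_\lambda(m)=-\|\widehat f_{m,(0)}\|^2+(1+\lambda)\frac{\widehat V_m}n,\qquad \widehat V_m=\frac1n\sum_{i=1}^n\sum_{j<m}h_j(X_i)^2.\tag{4}$$

This is criterion (18) of [3] at order zero, with $\kappa=1+\lambda$. The value $\lambda=1$ corresponds to the usual optimal penalty for the density (see [10]). Since $\widehat V_m$ is nondecreasing in $m$, the map $\lambda\mapsto\widehat m(\lambda)$ is nonincreasing. We enlarge the selected dimension to

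$$\widetilde m(\lambda)=\min\{m:\ \omega_m\geqslant\omega_{\widehat m(\lambda)}+2\tau_n\},\qquad\tau_n=(\log n)^{3/4}.\tag{5}$$

For a distribution function $F$ on $(0,\infty)$, define

$$\Phi(F)=\sup_{a>0}\max\Big\{\frac{F(a)}a+1-F(a),\ \ F(a)+Da\,(1-F(a))\Big\}.\tag{6}$$

**Proposition 2.1.** *Let $\Lambda$ be independent of the sample, with values in a compact subset of $(0,\infty)$ and distribution function $F$. For every compactly supported $f\in\mathcal F_d$,*

$$\limsup_{n\to\infty}\rho_n(\widetilde m(\Lambda),f)\leqslant\Phi(F).$$

*There is a compactly supported $C^\infty$ density $f_\star$ for which equality holds for all such $F$.*

**Remark 1.** For a constant $\Lambda=\lambda$, we have $\Phi(F)=\max(1/\lambda,D\lambda)$. Hence no fixed penalty constant guarantees a price below $\sqrt D$.

### 2.3. Lower Bounds

The following bounds apply to all selectors, even those designed with knowledge of $f$.

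**Theorem 2.1.** (i) *For the density $f_\star$ of Proposition 2.1 and every sequence of selectors,*

$$\limsup_{n\to\infty}\rho_n(M_n,f_\star)\geqslant\frac{1+\sqrt{2d+1}}2.$$

(ii) *Let $\gamma\geqslant0$ and let $(\varepsilon_n)$ be a positive sequence tending to zero. There is a $C^\infty$ density $f\in\mathcal F_d$ with $\mathbb E|X_1|^\gamma<\infty$ such that, for every sequence of selectors,*

$$\limsup_{n\to\infty}\frac{\rho_n(M_n,f)}{\varepsilon_n\,n^{d/(d+1+\gamma)}}=+\infty.$$

For $d=2$, the constant in (i) is the golden ratio. With the moment of order $2/3$ assumed in Theorem 2.1 of [3], the exponent in (ii) is $3/8$ for $d=1$ and $6/11$ for $d=2$.

### 2.4. An Adaptive Selector

Let $\Lambda_d$ be independent of the sample and uniform on $[1/D,(2\sqrt D-1)/D]$. Let $\widehat U$ be the smallest integer $u\geqslant1$ such that

$$\#\{i:|X_i|>u\}\leqslant\sqrt n\,u^{d+1}.$$

Define

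$$\overline m_n=\widetilde m(\widehat\lambda),\qquad\widehat\lambda=\begin{cases}\Lambda_d&\text{if }\widehat U\leqslant\log n,\\ \widehat U^{2d}&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem 2.2.** *Let $f\in\mathcal F_d$.*

(i) *If $f$ has compact support, then $\limsup_n\rho_n(\overline m_n,f)\leqslant(1+\sqrt{2d+1})/2$.*

(ii) *If $\mathbb E|X_1|^\gamma<\infty$ for some $\gamma\geqslant0$, then $\rho_n(\overline m_n,f)=o(n^{d/(d+1+\gamma)})$.*

Both parts of Theorem 2.1 are therefore sharp.

**Remark 2.** Randomization helps because it spreads the loss between the orders. The same principle improves worst-case ratios in rent-or-buy problems (see [8]).

## 3. FURTHER QUESTIONS

### 3.1. Derivatives of the Density Estimator

Section 3 of [3] also considers $(\widehat f_{m,(0)})^{(k)}$. Let $\rho_n'$ be defined by (3) with this estimator in place of $\widehat f_{m,(k)}$, both in the numerator and in the oracle risk.

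**Proposition 3.1.** *Proposition 2.1, Theorem 2.1 and Theorem 2.2(i) remain true for $\rho_n'$.*

The lower bounds thus apply whenever one truncated Hermite estimator is differentiated, however its dimension is chosen. We make no claim about Theorem 2.2(ii) for $\rho'_n$.

### 3.2. Consistency of the Plug-in Strategy

For heavy-tailed samples, rule (7) uses a large penalty constant. With a fixed constant, even consistency can fail.

**Proposition 3.2.** *Fix $\lambda>0$.*

(i) *If $f\in\mathcal F_d$ and $\mathbb E|X_1|^{d+1/2}<\infty$, then $\mathbb E\|\widehat f_{\widetilde m(\lambda),(d)}-f^{(d)}\|^2\to0$.*

(ii) *If $0\leqslant\gamma<d+1/2$, there is an $f\in\mathcal F_d$ with $\mathbb E|X_1|^\gamma<\infty$ for which this risk is unbounded in $n$. It is also unbounded with $\widehat m(\lambda)$ in place of $\widetilde m(\lambda)$.*

## 4. EXAMPLES

### 4.1. The Cauchy Density

The extremal densities above are lacunary sums. Polynomial losses also occur for the Cauchy density, one of the test cases of [3].

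**Proposition 4.1.** *Let $f(x)=1/(\pi(1+x^2))$ and $k\geqslant0$. Then $m_k^*\asymp n^{1/(2k+2)}$ and $R^*_{n,k}\asymp n^{-(2k+3)/(4k+4)}$. For fixed $\lambda>0$, $M_n=\widehat m(\lambda)$ or $\widetilde m(\lambda)$, and $n$ large,*

$$\mathbb E\|\widehat f_{M_n,(k)}-f^{(k)}\|^2\geqslant c\,n^{(2k-3)/4}.$$

For the second derivative, the oracle risk is of order $n^{-7/12}$, while the plug-in risk tends to infinity.

### 4.2. Gamma Densities in the Laguerre Basis

We do not determine the optimal price for the Laguerre basis $\ell_j(x)=\sqrt2L_j(2x)e^{-x}$. The next example shows that it can be polynomial even for exponential tails. This density satisfies the assumptions of Theorems 2.1 and 2.2 of [3].

**Proposition 4.2.** *Let $f(x)=x^\alpha e^{-x}/\Gamma(\alpha+1)$ on $\mathbb R^+$, where $\alpha>d$ is not an integer. Define $\rho_n$ with $\ell_j$ in place of $h_j$. For $n$ large, every selector satisfies*

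$$\rho_n(M_n,f)\geqslant c\,n^{d/((4\alpha+3)(4\alpha+3-2d))}.$$

## 5. PROOFS

Throughout, $0\leqslant k\leqslant d$, $p=2k+1$ and $\tau=\tau_n$. The positive constants $c,C$ may depend on $f$, $d$ and other fixed parameters, but not on $n$. Dependence on the small parameter $\varepsilon$ is shown by an index.

### 5.1. Preliminary Results

For $I\subset[0,\infty)$, put $H_g(I)=\sum_{j:\,\omega_j\in I}a_j(g)^2$. The map $g\mapsto H_g(I)^{1/2}$ is a seminorm bounded by $\|g\|$. For a Schwartz function $g$, we have $H_g[u,\infty)=O(u^{-q})$ for every $q$. Define three measures on $[0,\infty)$ by

$$\beta_k(I)=\pi nH_{f^{(k)}}(I),\qquad\mu_k(I)=\pi n\int_{|\xi|\in I}\xi^{2k}|f^*(\xi)|^2d\xi,\qquad\sigma_k(I)=\pi n\int_{|x|\in I}f^{(k)}(x)^2dx.$$

The normalized loss is

$$\mathcal L_k(m):=\pi n\|\widehat f_{m,(k)}-f^{(k)}\|^2=N_k(m)+\beta_k[\omega_m,\infty),\tag{8}$$

where $N_k(m)=\pi n\sum_{j<m}(\widehat a_j^{(k)}-a_j(f^{(k)}))^2$. The mean $v_k(m)=\mathbb EN_k(m)$ does not depend on $n$. The lemmas of this section are proved in Appendix A.

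**Lemma 5.1.** *For $t\in S_m$ with $\|t\|=1$, we have $\|t^{(k)}\|\leqslant C\omega_m^k$ and $\|t^{(k)}\|_\infty^2\leqslant C\omega_m^p$. For $f\in\mathcal F_d$, we have $v_k(m)\sim\omega_m^p/p$ and $\pi\mathbb E\widehat V_m\sim\omega_m$ as $m\to\infty$. Moreover, $v_k(m)\geqslant c\,\omega_m^p$ for all $m\geqslant1$.*

With $w_k=\omega_{m_k^*}$ and $r_k^*=\pi nR^*_{n,k}$, it follows that

$$r_k^*=v_k(m_k^*)+\beta_k[w_k,\infty)\geqslant c\,w_k^p\geqslant c.\tag{9}$$

The next lemma relates the three measures. It rests on classical properties of the Gaussian windowed Fourier transform (see [5, 7]).

**Lemma 5.2.** *Let $\|g\|=1$. There are random variables $J,Y,\Xi$ on one probability space such that $\mathbb P(J=j)=a_j(g)^2$, $Y$ has density $g^2$, $\Xi$ has density $|g^*|^2$, and*

$$\mathbb P\big(|\omega_J-\sqrt{Y^2+\Xi^2}|>t\big)\leqslant Ce^{-ct^2},\qquad t>0,$$

*with universal constants.*

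Apply this to $f^{(k)}/\|f^{(k)}\|$, and note that $ne^{-c\tau^2}\to0$ for every $c>0$. For $n$ large and all $u\geqslant0$, we obtain

$$\max\{\mu_k[u+\tau,\infty),\ \sigma_k[u+\tau,\infty)\}\leqslant\beta_k[u,\infty)+1,\tag{10}$$

$$\beta_k[2u+\tau,\infty)\leqslant\mu_k[u,\infty)+\sigma_k[u,\infty)+1.\tag{11}$$

If $f$ has compact support, then $Y$ is bounded. In that case, for $n$ large and every interval $I$ with closed $\tau$-neighborhood $I^\tau$,

$$\beta_k(I)\leqslant\mu_k(I^\tau)+1,\qquad\mu_k(I)\leqslant\beta_k(I^\tau)+1.\tag{12}$$

Write $W_\lambda=\omega_{\widehat m(\lambda)}$ and $\widetilde W_\lambda=\omega_{\widetilde m(\lambda)}$. Since $\omega_{m+1}-\omega_m\leqslant1$ for $m\geqslant1$, we have $2\tau\leqslant\widetilde W_\lambda-W_\lambda\leqslant2\tau+1$. In particular, $\widetilde m(\lambda)\leqslant4n^2$ for $n$ large.

**Lemma 5.3.** *Let $f\in\mathcal F_d$, $\lambda_->0$ and $0<\varepsilon<1$. There are functions $\zeta=\zeta_n\geqslant1$ of the sample, with $\sup_n\mathbb E\zeta_n^q<\infty$ for every $q$, such that for $n$ large and simultaneously for all $k\leqslant d$, $m\leqslant4n^2$ and $\lambda\geqslant\lambda_-$,*

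$$|N_k(m)-\omega_m^p/p|\leqslant\varepsilon\omega_m^p+\zeta,\tag{13}$$

$$\beta_0[u,W_\lambda)\geqslant\lambda(W_\lambda-u-\varepsilon W_\lambda-\zeta)\quad\text{for }0\leqslant u\leqslant W_\lambda,\tag{14}$$

$$\beta_0[W_\lambda,u]\leqslant\lambda(u-W_\lambda+\varepsilon u+\zeta)\quad\text{for }u\geqslant W_\lambda.\tag{15}$$

We set $Z=\zeta+\tau$. As $N_k$ is nonnegative and nondecreasing, (13) implies

$$N_k(m)\geqslant(1/p-\varepsilon)u^p-\zeta\quad\text{whenever }0\leqslant u\leqslant\min(n,\omega_m),\tag{16}$$

with no upper restriction on $m$.

### 5.2. Proof of Proposition 2.1

**5.2.1. The upper bound.** Fix $k$, and choose $0<\lambda_-<\lambda_+$ with $F(\lambda_-)=0$ and $F(\lambda_+)=1$. Below, $\lambda\in[\lambda_-,\lambda_+]$. Put

$$\nu(du)=u^{2k}du,\qquad r(y)=\nu[0,y]+\mu_k(y,\infty),\qquad z=w_k+\tau,\qquad y_\lambda=W_\lambda+\tau.$$

*Reduction to $r$.* Lemma 5.1, (9) and (10) give $r(z)\leqslant(1+\varepsilon)r_k^*+C_\varepsilon\tau^p$. Nazarov's inequality (Appendix B.3), applied to $f^{(k)}$, gives for all $y\geqslant0$

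$$r(y)\geqslant y^p/p+cne^{-Cy}\geqslant c'(\log n)^p.$$

Since $\tau=o(\log n)$, we deduce

$$\mathbb EZ^p=o(r_k^*),\qquad r(z)\leqslant(1+o(1))r_k^*.\tag{17}$$

Moreover, by (8), (12) and (13),

$$\mathcal L_k(\widetilde m(\lambda))\leqslant(1+C\varepsilon)r(y_\lambda)+C_\varepsilon Z^p.\tag{18}$$

*Two inequalities on intervals.* Combining (12) with (14) and (15) yields

$$\mu_0[u,y_\lambda]\geqslant\lambda(y_\lambda-u)-C(\varepsilon y_\lambda+Z)\quad(0\leqslant u\leqslant y_\lambda),$$

$$\mu_0[y_\lambda,u]\leqslant\lambda(u-y_\lambda)+C(\varepsilon u+Z)\quad(u\geqslant y_\lambda).$$

The first inequality is trivial when $y_\lambda-u\leqslant2\tau$. Insert it into the identity

$$\mu_k[u,y]=u^{2k}\mu_0[u,y]+\int_u^y\mu_0[t,y]\,d(t^{2k}).$$

For the second, use $\mu_k[y,u]\leqslant u^{2k}\mu_0[y,u]$ and $u^{2k}(u-y)\leqslant u^p-y^p$. Young's inequality then gives

$$\lambda\nu[u,y_\lambda]\leqslant\mu_k[u,y_\lambda]+C\varepsilon y_\lambda^p+C_\varepsilon Z^p\quad(0\leqslant u\leqslant y_\lambda),\tag{19}$$

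$$\mu_k[y_\lambda,u]\leqslant p\lambda\,\nu[y_\lambda,u]+C\varepsilon u^p+C_\varepsilon Z^p\quad(u\geqslant y_\lambda).\tag{20}$$

If $y_\lambda>z$, take $u=z$ in (19). For $\varepsilon$ small, this shows that

$$y_\lambda^p\leqslant Cr(z)+C_\varepsilon Z^p,\tag{21}$$

which also holds when $y_\lambda\leqslant z$. Hence the remainders in (19), and in (20) for $u\leqslant z$, are at most $\mathcal E:=C\varepsilon r(z)+C_\varepsilon Z^p$.

*Averaging over $\Lambda$.* Given $\eta\in(0,1)$, choose $\lambda_-=\lambda_1<\dots<\lambda_K=\lambda_+$ such that $\lambda_{i+1}-\lambda_i\leqslant\eta$ and $\mathbb P(\lambda_i<\Lambda<\lambda_{i+1})\leqslant\eta$. Write $F_i=F(\lambda_i)$ and $y_i=y_{\lambda_i}$, so that $y_1\geqslant\dots\geqslant y_K$. With the sample held fixed,

$$\int r(y_\lambda)\,dF(\lambda)=\int\mathbb P_\Lambda(u\leqslant y_\Lambda)\,\nu(du)+\int\mathbb P_\Lambda(u>y_\Lambda)\,\mu_k(du).$$

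By monotonicity, an interval $I\subset(y_{i+1},y_i]$ contributes at most $(F_i+\eta)\nu(I)+(1-F_i)\mu_k(I)$ to the right-hand side.

If $I=(y_{i+1},y_i]\cap(z,\infty)$ is nonempty, its right endpoint is $y_i$. By (19), its contribution is at most

$$(F_i/\lambda_i+1-F_i+C\eta)\,\mu_k(I)+C\mathcal E.$$

If $I=(y_{i+1},y_i]\cap[0,z]$ is nonempty, its left endpoint is $y_{i+1}$. By (20), its contribution is at most

$$(F_i+p\lambda_i(1-F_i)+C\eta)\,\nu(I)+C\mathcal E.$$

Both factors are bounded by $\Phi(F)+C\eta$. The remaining intervals $[0,y_K]$ and $(y_1,\infty)$ contribute only their $\nu$-mass and their $\mu_k$-mass, respectively. Splitting them at $z$ in the same way produces the factors $1$, $1/\lambda_K$ and $p\lambda_1$, all at most $\Phi(F)$. Therefore

$$\int r(y_\lambda)\,dF(\lambda)\leqslant(\Phi(F)+C\eta)\,r(z)+CK\mathcal E.$$

Take expectations and use (17) and (18). The bound follows on letting $n\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$.

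**5.2.2. The extremal density.** Let $\phi$ be a compactly supported $C^\infty$ density, and put

$$f_\star=c_\star\Big(\phi+\sum_{i\geqslant1}g_i\Big),\qquad g_i(x)=\delta_i\phi(x)\cos(u_ix),\qquad\delta_i=u_i^{-i-d},$$

where $c_\star$ is the normalizing constant. Choose the $u_i$ successively, with $u_1\geqslant3$ and $u_{i+1}\geqslant1/\delta_i$, so large that the Schwartz function $G_i=\phi+\sum_{l<i}g_l$ satisfies

$$H_{G_i^{(k)}}[\sqrt{u_i},\infty)\leqslant\delta_i^2/i\quad\text{for all }k\leqslant d.$$

Then $\sum_i\delta_i<1/2$, and every differentiated series converges uniformly. Thus $f_\star$ is a compactly supported $C^\infty$ density. For $k\leqslant d$,

$$\sum_{l>i}\|g_l^{(k)}\|\leqslant C\sum_{l>i}u_l^{-l}=o(\delta_i),\qquad\|g_i^{(k)}\|^2\sim\delta_i^2u_i^{2k}\|\phi\|^2/2.$$

In Lemma 5.2 for $g_i^{(k)}/\|g_i^{(k)}\|$, the variable $Y$ is bounded and $|\Xi|/u_i\to1$ in probability. Hence $\omega_J/u_i\to1$ in probability.

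Fix $a>0$. Write $u=u_i$, and take sample sizes $n=n_i\sim2au_i/(\pi c_\star^2\delta_i^2\|\phi\|^2)$. Then $u=o(n)$. Also $\tau=o(u)$, because $u_i\geqslant e^i$. By the seminorm property, as $i\to\infty$,

$$u^{-p}\beta_k[tu,\infty)\longrightarrow a\,\mathbf 1_{t<1}\qquad(t>0,\ t\neq1).\tag{22}$$

Choosing $\omega_m\sim tu$, and letting $t\downarrow0$ or $t\downarrow1$, gives $\limsup_i r_k^*/u^p\leqslant\min(a,1/p)$.

Now let $M_n$ be any selector, fix $t\in(0,1)$, and put $\theta_i=\mathbb P(\omega_{M_n}\geqslant tu)$. Use (16) on this event and (22) on its complement. As $\varepsilon$ is arbitrary,

$$u^{-p}\,\mathbb E\mathcal L_k(M_n)\geqslant\theta_it^p/p+(1-\theta_i)a-o(1).$$

The cases $k=0$ and $k=d$ give

$$\rho_{n_i}(M_{n_i},f_\star)\geqslant t^D\max\Big\{\frac{\theta_i}a+1-\theta_i,\ \ \theta_i+Da(1-\theta_i)\Big\}-o(1).\tag{23}$$

Take $M_n=\widetilde m(\Lambda)$, and let $a$ be a continuity point of $F$. We show that $\theta_i\to F(a)$.

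If $\lambda<a$ and $\widetilde W_\lambda<tu$, then (15) at $(1+\varepsilon)u$ and (22) imply

$$(a-o(1))u\leqslant\lambda((1+\varepsilon)^2u+\zeta).$$

For $\varepsilon$ small, this event has probability tending to zero.

If $\lambda>a$ and $\widetilde W_\lambda\geqslant tu$, then $W_\lambda\geqslant tu/2$ for $i$ large. By (14) and (22),

$$\lambda\big((1-\varepsilon-2\varepsilon/t)W_\lambda-\zeta\big)\leqslant\beta_0[\varepsilon u,W_\lambda)\leqslant\Big(\frac a{1-\varepsilon}+o(1)\Big)W_\lambda.$$

For the last inequality, distinguish whether or not $W_\lambda\leqslant(1-\varepsilon)u$. For $\varepsilon$ small, this event also has probability tending to zero.

Dominated convergence now gives $\theta_i\to F(a)$. Insert this in (23) and let $t\uparrow1$. By right continuity of $F$, the supremum in (6) can be restricted to continuity points, which completes the proof. □

### 5.3. Proof of Theorem 2.1

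**5.3.1. Part (i).** Take $a=D^{-1/2}$ in (23). The two terms in the maximum then sum to $1+\sqrt D$, whatever the value of $\theta_i$. Let $t\uparrow1$.

**5.3.2. Part (ii).** Let $\psi$ be a $C^\infty$ density supported in $[1,2]$. Put

$$f=c_0\psi+\sum_{i\geqslant1}g_i,\qquad g_i(x)=2^{-i}u_i^{-\gamma-1}\psi(x/u_i),\qquad n_i=\lceil4^iu_i^{2(d+1+\gamma)}\rceil,$$

where $c_0\in[0,1]$ makes the total mass one. Choose $u_1\geqslant4$ and $u_i\geqslant n_{i-1}$ successively, so large that $\varepsilon_{n_i}\leqslant8^{-i}$ and

$$H_{g^{(k)}}[u_i^{1/D},\infty)\leqslant\frac1{i^2n_i}\quad\text{for }g\in\{\psi,g_1,\dots,g_{i-1}\},\ k\leqslant d.$$

The sum defining $f$ is locally finite. We have $\int|x|^\gamma g_i\leqslant2^{\gamma-i}$ and $\|g_i^{(k)}\|\leqslant C2^{-i}u_i^{-1/2}$, so $f$ has the required smoothness and moment.

Write $u=u_i$ and $n=n_i$. The construction ensures that

$$nH_{(f-g_i)^{(k)}}[u^{1/D},\infty)\leqslant C,\qquad n\|g_i^{(k)}\|^2\asymp u^{D-2k}.$$

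In Lemma 5.2 for $g_i/\|g_i\|$, we have $Y\in[u,2u]$ and $\mathbb P(|\Xi|>u)=O(u^{-q})$ for every $q$. Thus $\mathbb P(\omega_J\notin[u/2,4u])=O(u^{-q})$ for every $q$. For $i$ large, it follows that

$$\beta_0[u/2,\infty)\geqslant cu^D,\qquad\beta_0\big([u^{1/D},\infty)\setminus[u/2,4u]\big)\leqslant C,\qquad\beta_d[u^{1/D},\infty)\leqslant Cu.\tag{24}$$

The smallest $m$ with $\omega_m\geqslant5u$ shows that $r_0^*\leqslant Cu$. The smallest $m$ with $\omega_m\geqslant u^{1/D}$ shows that $r_d^*\leqslant Cu$.

On the other hand, every $m\geqslant1$ satisfies

$$\mathcal L_0(m)+\mathcal L_d(m)\geqslant cu^D-\zeta.$$

This follows from (24) if $\omega_m\leqslant u/2$, and from (16) with $\varepsilon=1/(2D)$ otherwise. Hence, for every selector and $i$ large,

$$\rho_{n_i}(M_{n_i},f)\geqslant cu_i^{2d}\geqslant c'4^{-i}n_i^{d/(d+1+\gamma)}\geqslant c'2^i\varepsilon_{n_i}n_i^{d/(d+1+\gamma)}.\qquad\square$$

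### 5.4. Proof of Theorem 2.2

**5.4.1. Part (i).** Here $\widehat U$ is bounded, so $\widehat\lambda=\Lambda_d$ for $n$ large. By Proposition 2.1, it suffices to compute $\Phi(F)$ for the law of $\Lambda_d$.

Put $s=\sqrt D$ and $x=Da$. For $1\leqslant x\leqslant2s-1$, we have $F(a)=(x-1)/(2(s-1))$, and the two terms in (6) equal

$$1+\frac{s^2+1-x-s^2/x}{2(s-1)}\qquad\text{and}\qquad1+\frac{(x-1)(2s-1-x)}{2(s-1)}.$$

Both are maximal at $x=s$, with value $(1+s)/2$. Outside this range, each term is at most its value at the nearest endpoint. Hence $\Phi(F)=(1+\sqrt D)/2$.

**5.4.2. Part (ii).** Let $T(u)=\int_{|x|>u}f$. We use a local form of Nash's inequality [13].

**Lemma 5.4.** *For all $u\geqslant0$ and $s>0$,*

$$\sigma_0[u,\infty)\leqslant Cs^{2k}\sigma_k[u,\infty)+Cns^{-1}T(u+s)^2.$$

Apply Lemma 5.3 with $\varepsilon=1/8$ and $\lambda_-=1/D$. By Appendix B.2, we may enlarge $\zeta$ so that the empirical version of $T$ is uniformly within $\zeta/\sqrt n$ of $T$. Write $U=\widehat U$, $\lambda=\widehat\lambda$, $W=W_\lambda$ and $w=w_k$. Then

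$$\sqrt n\,T(U)\leqslant2\zeta U^{d+1},\qquad\mathcal L_k(\overline m_n)\leqslant C(W^p+Z^p)+\beta_k[\widetilde W_\lambda,\infty).\tag{25}$$

*The bias term.* If $\widetilde W_\lambda\geqslant w$, the last term in (25) is at most $r_k^*$. Otherwise, note that $\widetilde m(\lambda)\geqslant\widehat m(\lambda)+d$ for $n$ large. Integration by parts and (2), followed by (15) and (9), give

$$\beta_k[\widetilde W_\lambda,w)\leqslant Cw^{2k}\beta_0[W,w+d]\leqslant C\lambda\zeta w^p\leqslant C\lambda\zeta r_k^*.$$

In both cases, the bias term is at most $C\lambda\zeta r_k^*$.

*The variance term.* If $W\geqslant10Z$, then (14) gives $\beta_0[W/2,\infty)\geqslant\lambda W/4$. By (11), for $n$ large,

$$\mu_0[W/5,\infty)+\sigma_0[W/5,\infty)\geqslant\lambda W/5\qquad\text{whenever }W\geqslant10Z.\tag{26}$$

If $W\leqslant10(w+Z)$, then $W^p\leqslant C(r_k^*+Z^p)$. Suppose that $W>10(w+Z)$. By (9) and (10), both $\mu_k[W/5,\infty)$ and $\sigma_k[W/5,\infty)$ are at most $Cr_k^*$. One of the two terms in (26) is at least $\lambda W/10$.

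If it is the first, then $\mu_k[W/5,\infty)\geqslant c\lambda W^p$, and so $W^p\leqslant Cr_k^*$.

If it is the second, apply Lemma 5.4 with

$$u=W/5,\qquad s=KU^2/W,\qquad K=C_1(1+\zeta^2U^{2d}/\lambda),$$

where $C_1\geqslant2$ is a large constant. Then $u+s\geqslant2\sqrt{us}\geqslant U$. By (25), the last term in the lemma is at most $C\zeta^2U^{2d}W/K\leqslant\lambda W/20$. Thus $\lambda W\leqslant Cs^{2k}r_k^*$, that is, $W^p\leqslant CK^{2k}U^{4k}r_k^*/\lambda$.

*Conclusion.* We have proved that

$$\mathcal L_k(\overline m_n)/r_k^*\leqslant C\big(\lambda\zeta+Z^p+K^{2k}U^{4k}/\lambda\big).$$

If $U>\log n$, then $\lambda=U^{2d}$ and $K\leqslant C\zeta^2$. Otherwise, $\lambda$ lies in a fixed compact subset of $(0,\infty)$. In both cases,

$$\mathcal L_k(\overline m_n)/r_k^*\leqslant C\zeta^{4d}\big(U^{2d}+(\log n)^C\big).$$

Let $U_n$ be the smallest integer $u\geqslant1$ with $\sqrt n\,T(u)\leqslant u^{d+1}/2$. Every integer $u\geqslant\max(U_n,2\zeta)$ satisfies the condition defining $\widehat U$, so $U\leqslant U_n+2\zeta+1$. Taking expectations gives

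$$\rho_n(\overline m_n,f)\leqslant C\big(U_n^{2d}+(\log n)^C\big).$$

Finally, the moment condition implies $T(u)=o(u^{-\gamma})$, including for $\gamma=0$. Hence $U_n=o(n^{1/(2(d+1+\gamma))})$. □

### 5.5. Proof of Proposition 3.1

Let $\mathcal L_k'(m)=\pi n\|(\widehat f_{m,(0)})^{(k)}-f^{(k)}\|^2$, and set $N_k(m)=0$ for $m\leqslant0$. By (2), the $j$th coefficient of $(\widehat f_{m,(0)})^{(k)}$ equals $\widehat a_j^{(k)}$ for $j<m-k$ and vanishes for $j\geqslant m+k$. Bounding the other coefficients of the error by (2), we obtain

$$N_k(m-k)+\beta_k[\omega_{m+k},\infty)\leqslant\mathcal L_k'(m)\leqslant\mathcal L_k(m)+C\omega_m^{2k}A_m,\tag{27}$$

where $A_m=N_0(m)-N_0(m-2k)+\beta_0[\omega_m,\omega_m+2d]$.

The left inequality preserves the lower bounds on the losses in Sections 5.2.2 and 5.3.2. The right inequality preserves the upper bounds on the oracle risks. Indeed, at the dimensions used there, $\mathbb EA_m=o(\omega_m)$ by Lemma 5.1, (22) and (24). All the lower bounds therefore carry over.

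For the upper bound, let $f$ have compact support. By (27) and Lemma 5.1,

$$\mathbb E\mathcal L_k'(m)\geqslant(1-\varepsilon)\mathbb E\mathcal L_k(m+k)-C_\varepsilon.$$

Since $r_k^*\to\infty$, the new normalized oracle risk is at least $(1-o(1))r_k^*$. At $m=\widetilde m(\lambda)$, inequalities (13) and (15) give $A_m\leqslant C(\varepsilon\omega_m+Z)$. By (21), the additional term in (27) is then at most $C\varepsilon r(z)+C_\varepsilon Z^p$. It is absorbed in the remainder $\mathcal E$ of Section 5.2.1. □

### 5.6. Proof of Proposition 3.2

**Part (i).** The squared bias tends to zero because $\widetilde W_\lambda\geqslant2\tau$. By (13), it suffices to show that $W=W_\lambda$ satisfies $\mathbb EW^D=o(n)$.

Inequality (26) holds for any fixed $\lambda>0$. When $W\geqslant10Z$, combine it with Lemma 5.4 for $k=d$ and $s=1/W$. This gives

$$W^D\leqslant C\mu_d[2\tau,\infty)+C\sigma_d[2\tau,\infty)+Cn\sup_{u\geqslant2\tau}u^DT(u)^2.$$

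The right-hand side is deterministic. It is $o(n)$ because $f^{(d)}\in\mathbb L^2$ and $\mathbb E|X_1|^{D/2}<\infty$. Since also $\mathbb EZ^D=o(n)$, the claim follows.

**Part (ii).** Fix $\theta\in(2\gamma/D,1)$, and take $\psi$ as in Section 5.3.2. Let $f=c_0\psi+\sum_ig_i$, where

$$g_i(x)=2^{-i}s_i^{d-1/2}\psi\Big(\frac{x-u_i}{s_i}\Big),\qquad s_i=u_i^{-\theta},\qquad n_i=\lceil8^iu_i^{1+2d\theta}\rceil,$$

and $c_0\in[0,1]$ makes the mass one. Choose an increasing sequence $u_i\geqslant1$ so that $u_i^D\geqslant in_i$, $s_{i+1}^{2d}\leqslant1/n_i$, and

$$H_g[u_i/2,\infty)\leqslant1/(i^2n_i)\quad\text{for }g\in\{\psi,g_1,\dots,g_{i-1}\}.$$

We have $\|g_i^{(k)}\|^2\asymp4^{-i}s_i^{2(d-k)}$ and $\int|x|^\gamma g_i\leqslant C2^{-i}$. Thus $f\in\mathcal F_d$ has a moment of order $\gamma$.

With $u=u_i$ and $n=n_i$, we have $nH_{f-g_i}[u/2,\infty)\leqslant C$ and $n\|g_i\|^2\asymp2^iu$. In Lemma 5.2 for $g_i/\|g_i\|$, $Y/u\to1$ and $\Xi/u\to0$ in probability. Hence $\beta_0[u/2,2u]\geqslant c2^iu$ for $i$ large.

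By (15), $\mathbb P(W_\lambda\leqslant u/2)\to0$. By (16), both risks in the statement are then at least $cu^D/n\geqslant ci$. □

### 5.7. Proof of Proposition 4.1

Take $d\geqslant\max(k,1)$. For $u\geqslant1$, the Cauchy density satisfies $\sigma_k[u,\infty)\asymp nu^{-2k-3}$ and $\mu_k[u,\infty)\leqslant Cne^{-u}$. By (10) and (11), for $u\geqslant2\tau$,

$$cnu^{-2k-3}-1\leqslant\beta_k[u,\infty)\leqslant Cnu^{-2k-3}+1.$$

Together with Lemma 5.1, this gives the orders of $m_k^*$ and $R^*_{n,k}$.

Let $u=\delta n^{1/4}$. For a large constant $A$, independent of $\delta$, the same bounds give $\beta_0[u,Au]\geqslant c\delta^{-4}u-2$. If $W_\lambda\leqslant u$, then (15) bounds this mass by $\lambda(2Au+\zeta)$. For $\delta$ small, it follows that $\mathbb P(W_\lambda\leqslant u)\to0$. By (16), the risk is at least $cu^p/n$, which is the stated bound. □

### 5.8. Proof of Proposition 4.2

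The generating function of the Laguerre polynomials gives, for $b>0$ and $|z|<1$,

$$\sum_{j\geqslant0}z^j\int_0^\infty x^be^{-x}\ell_j(x)\,dx=2^{-b-1/2}\Gamma(b+1)(1-z)^b.$$

For noninteger $b$, the coefficients are equivalent to $c_bj^{-b-1}$ with $c_b\neq0$. The squared bias for $f^{(k)}$ is therefore of exact order $m^{-2(\alpha-k)-1}$.

The variance term for $k=d$ is $O(m^{d+1/2}/n)$ by Theorem 2.1 of [3]. For $k=0$, it is of exact order $\sqrt m/n$ by [4], since $\mathbb EX_1^{-1/2}<\infty$ and $f$ is bounded below on an interval. With $m_k=n^{1/(2\alpha-k+3/2)}$, we get

$$R^*_{n,0}\leqslant C\sqrt{m_0}/n,\qquad R^*_{n,d}\leqslant Cm_d^{-2(\alpha-d)-1}.$$

Put $m=\lceil\sqrt{m_0m_d}\,\rceil$ and $Q=\|\widehat f_{m,(0)}-f_m\|^2$. Since $|\ell_j|\leqslant\sqrt2$, $Q$ is the squared norm of an average of $n$ i.i.d. centered vectors whose squared norms are at most $8m$. Expanding its square gives

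$$\mathbb EQ^2\leqslant3(\mathbb EQ)^2+8mn^{-2}\mathbb EQ\leqslant C(\mathbb EQ)^2.$$

By the Paley–Zygmund inequality, the event $\{Q\geqslant\mathbb EQ/2\}$ has probability at least $c$. Consider this event. If $M_n>m$, the loss at order $0$ is at least $c(m_d/m_0)^{1/4}R^*_{n,0}$. If $M_n\leqslant m$, the squared bias at order $d$ is at least $c(m_d/m_0)^{1/2}R^*_{n,d}$. Adding the two ratios and taking expectations yields $\rho_n\geqslant c(m_d/m_0)^{1/4}$, as claimed. □

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

### A.1. Proof of Lemma 5.1

The bound on $\|t^{(k)}\|$ follows from (2) and holds for every order. The uniform bound then follows from $\|g\|_\infty^2\leqslant\|g\|\,\|g'\|$. By duality,

$$K_m(x):=\sum_{j<m}h_j^{(k)}(x)^2\leqslant C\omega_m^p.$$

For fixed $x$, as $j\to\infty$,

$$h_j^{(k)}(x)=(2/\pi)^{1/2}\omega_j^{k-1/2}\big[\cos(\omega_jx-(j-k)\pi/2)+o(1)\big].$$

For $k=0$, this is the classical asymptotic formula ([15], Section 8.22). The recursion for $h_j'$ extends it to all $k$.

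The sum of two consecutive squares is thus equivalent to $(2/\pi)\omega_j^{2k-1}$, so $\pi K_m(x)\sim\omega_m^p/p$. Dominated convergence gives $\pi\mathbb EK_m(X_1)\sim\omega_m^p/p$. This quantity differs from $v_k(m)$ by at most $\pi\|f^{(k)}\|^2$. Finally, $v_k(m)\geqslant v_k(1)>0$, because $h_0^{(k)}$ is analytic and nonconstant. □

### A.2. Proof of Lemma 5.2

Put

$$G(x,\xi)=(2\pi)^{-1/2}\int g(y)h_0(y-x)e^{-i\xi y}dy.$$

By Plancherel's identity, $|G|^2$ is the density of a pair $(Y',\Xi')$ whose marginal densities are the convolutions of $g^2$ and of $|g^*|^2$ with $h_0^2$. Here $h_0^2$ is the $\mathcal N(0,1/2)$ density. By (1), with $z=(x-i\xi)/\sqrt2$,

$$|G(x,\xi)|^2=\frac1{2\pi}e^{-|z|^2}\Big|\sum_ja_j(g)\frac{z^j}{\sqrt{j!}}\Big|^2.$$

Integration over the argument of $z$ shows that $R=(Y'^2+\Xi'^2)^{1/2}$ follows the mixture of the laws $\chi_{2j+2}$ with weights $a_j(g)^2$.

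Conditionally on $(Y',\Xi')$, draw the three mixing variables $Y$, $\Xi$ and $J$ from their conditional laws given $Y'$, $\Xi'$ and $R$, respectively. They have the required marginals. Both $Y'-Y$ and $\Xi'-\Xi$ are $\mathcal N(0,1/2)$, and given $J=j$, $R$ has law $\chi_{2j+2}$. The mean of this law lies in $[\sqrt{2j+1},\sqrt{2j+2}]$, so Gaussian concentration gives

$$\mathbb P(|R-\omega_J|>\sqrt2+t)\leqslant2e^{-t^2/2}.$$

The triangle inequality in $\mathbb R^2$ completes the proof. □

### A.3. Proof of Lemma 5.3

Let $\mathbb G_n(t)=n^{-1/2}\sum_i(t(X_i)-\mathbb Et(X_1))$. For $1\leqslant m'<m\leqslant4n^2$, let $e_{m',m}$ be $f_m-f_{m'}$ divided by its norm, or zero if that norm vanishes. Note that $\omega_m\leqslant3n$.

*Concentration.* Apply Appendix B.1 to the centered vectors $(h_j^{(k)}(X_i))_{j<m}$. By Lemma 5.1 and the boundedness of $f$, we may take $s\leqslant C\omega_m^k$ and $b\leqslant C\omega_m^{p/2}$. Thus $\sqrt{N_k(m)}$ has mean at most $C\omega_m^{p/2}$ and centered $\mathbb L^q(\mathbb P)$-norm at most $C_q\omega_m^{p/2-1/4}$. Consequently, for every $q$,

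$$\|N_k(m)-v_k(m)\|_{\mathbb L^q(\mathbb P)}\leqslant C_q\omega_m^{p-1/4}.$$

The same inequality in dimension one bounds the $\mathbb L^q(\mathbb P)$-norms of $\pi(\widehat V_m-\mathbb E\widehat V_m)$ and $\pi\mathbb G_n(e_{m',m})^2$ by $C_q\omega_m^{1/2}$.

Let $B$ be any of these three variables, with $p=1$ for the last two, and fix $\eta\in(0,1/2)$. For every $l>0$,

$$\mathbb E\big(|B|-\eta^2\omega_m^p/2\big)_+^q\leqslant\frac{\mathbb E|B|^{q+l}}{(\eta^2\omega_m^p/2)^l}\leqslant C_{q,l,\eta}\,\omega_m^{pq-l/4}.$$

There are $O(m)$ such variables for each $m$, so these bounds are summable when $l$ is large. Together with Lemma 5.1, this yields a variable $\zeta_0\geqslant1$, with all moments bounded uniformly in $n$, such that

$$|N_k(m)-\omega_m^p/p|\leqslant\eta^2\omega_m^p+\zeta_0,\qquad\max\big\{|\pi\widehat V_m-\omega_m|,\ \pi\mathbb G_n(e_{m',m})^2\big\}\leqslant\eta^2\omega_m+\zeta_0.$$

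This proves (13) for $\eta$ small.

*The criterion.* Put $\Delta=\beta_0[\omega_{m'},\omega_m)$. The difference $\pi n[\operatorname{crit}_\lambda(m)-\operatorname{crit}_\lambda(m')]$ equals

$$-\Delta-2\sqrt{\pi\Delta}\,\mathbb G_n(e_{m',m})-(N_0(m)-N_0(m'))+(1+\lambda)\pi(\widehat V_m-\widehat V_{m'}).$$

By the preceding bounds and $2|xy|\leqslant\eta x^2+y^2/\eta$, it differs from $-\Delta+\lambda(\omega_m-\omega_{m'})$ by at most

$$\eta\Delta+C_0\lambda(\eta\omega_m+\zeta_0/\eta),$$

where $C_0$ depends only on $\lambda_-$. Take $\eta$ small in terms of $\varepsilon$ and $C_0$, and let $\zeta$ be a large multiple of $\zeta_0/\eta$.

For (14), take $m=\widehat m(\lambda)$ and the smallest $m'\geqslant1$ with $\omega_{m'}\geqslant u$. The difference of the criteria is nonpositive. Solving for $\Delta$ gives (14), since $\omega_{m'}\leqslant u+\sqrt2$. If $m'=m$, then (14) is trivial.

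For (15) with $u\leqslant n$, take $m'=\widehat m(\lambda)$ and the smallest $m$ with $\omega_m>u$. Then $m\leqslant n^2$ and the difference is nonnegative. Solving for $\Delta$ gives (15) with $\varepsilon/2$ in place of $\varepsilon$. The case $u>n$ follows because $\beta_0(n,\infty)=o(n)$. □

### A.4. Proof of Lemma 5.4

The case $k=0$ is trivial. For $k\geqslant1$, a function $g$ on $[0,2]$ is uniformly within $C\|g^{(k)}\|_{\mathbb L^2(0,2)}$ of its Taylor polynomial of degree $k-1$. Equivalence of norms on such polynomials gives

$$\int_0^1g^2\leqslant C\int_0^2(g^{(k)})^2+C\Big(\int_1^2|g|\Big)^2.$$

With $I_i=[u+is,u+(i+1)s]$, rescaling yields

$$\int_{I_i}f^2\leqslant Cs^{2k}\int_{I_i\cup I_{i+1}}(f^{(k)})^2+\frac Cs\Big(\int_{I_{i+1}}f\Big)^2.$$

Sum over $i\geqslant0$, treat the negative half-line in the same way, and multiply by $\pi n$. □

## APPENDIX B. SOME INEQUALITIES

### B.1. Talagrand's Inequality [16]

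Let $\xi_1,\dots,\xi_n$ be i.i.d. centered Euclidean vectors with $|\xi_i|\leqslant b$ and $\mathbb E\langle t,\xi_i\rangle^2\leqslant s^2$ for all unit vectors $t$. Put $S=|\sum_i\xi_i|$. For a universal constant $K$ and all $x>0$,

$$\mathbb P(|S-\mathbb ES|\geqslant x)\leqslant K\exp\Big(-\frac{x^2}{K(ns^2+b\,\mathbb ES+bx)}\Big).$$

Since $\mathbb ES\leqslant b\sqrt n$, integration gives $n^{-1/2}\|S-\mathbb ES\|_{\mathbb L^q(\mathbb P)}\leqslant C_q(s+bn^{-1/4})$.

### B.2. The Dvoretzky–Kiefer–Wolfowitz Inequality [12]

If $G_n$ is the empirical distribution function of an i.i.d. $n$-sample from $G$, then $\mathbb P(\sqrt n\,\|G_n-G\|_\infty>x)\leqslant2e^{-2x^2}$ for all $x>0$.

### B.3. Nazarov's Inequality [14]

There is a universal constant $C$ such that, for $g\in\mathbb L^2(\mathbb R)$ and sets $A,B$ of finite Lebesgue measure,

$$\|g\|^2\leqslant Ce^{C|A||B|}\Big(\int_{\mathbb R\setminus A}|g|^2+\int_{\mathbb R\setminus B}|g^*|^2\Big).$$
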